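\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{UEone}{UE1}
\newtheorem*{Aone}{A1}
\newtheorem*{Atwo}{A2}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\I}{\mathrm{I}_d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Stability of Random Matrix Products\\ with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus, Moulines, Naumov, Samsonov and Wai proved that the random matrix products of linear
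stochastic approximation are exponentially stable in $L^p$ when the driving Markov chain satisfies
a super-Lyapunov drift condition. Neither the state space nor the matrices need to be bounded. We
give a short and self-contained proof of their theorem. An even moment of the product is controlled
by a product of linear operators, and each of these operators is a contraction for one explicit norm
that does not depend on the step size. The argument uses no blocks, martingales or Rosenthal
inequalities. It also removes the monotonicity assumption on the step sizes, weakens the growth
condition on the matrices, and gives an explicit step size threshold of the optimal order $1/p$.
\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) is the recursion
\begin{equation}\label{eq:lsa}
\theta_{n+1}=\theta_n+\alpha_{n+1}\{\bar b(Z_{n+1})-\bar A(Z_{n+1})\theta_n\},\qquad n\ge0 .
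\end{equation}
Here $(Z_k)$ is a Markov chain on a space $\Zs$ with invariant distribution $\pi$, the maps
$\bar A:\Zs\to\R^{d\times d}$ and $\bar b:\Zs\to\R^d$ are measurable, and the step sizes
$\alpha_k>0$ are deterministic. Adaptive filtering \citep{guo} and temporal difference learning
\citep{sutton,srikant} are the standard instances.

The target of \eqref{eq:lsa} is the solution $\theta^\star$ of $\pi(\bar A)\theta=\pi(\bar b)$. With
$\bar\varepsilon(z)=\bar b(z)-\bar A(z)\theta^\star$ and
\[
\Gamma_{m+1:n}=\{\I-\alpha_n\bar A(Z_n)\}\cdots\{\I-\alpha_{m+1}\bar A(Z_{m+1})\},
\qquad \Gamma_{n+1:n}=\I,
\]
the error is
\begin{equation}\label{eq:error}
\theta_n-\theta^\star=\Gamma_{1:n}(\theta_0-\theta^\star)
+\sum_{j=1}^n\alpha_j\Gamma_{j+1:n}\,\bar\varepsilon(Z_j).
\end{equation}
Moment bounds for LSA therefore rest on \emph{exponential stability}: the moments of
$\Gamma_{m+1:n}$ should decay exponentially in $\alpha_{m+1}+\dots+\alpha_n$.

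\citet[Theorem~1]{source} established this property for unbounded, non-symmetric $\bar A$ and for
chains that need not be uniformly ergodic. Their proof cuts the product into blocks and expands each
block. The linear terms are handled by a Rosenthal inequality for Markov chains, which relies in turn
on Burkholder's inequality, on drift conditions for powers of the logarithm of the drift function,
and on subgeometric convergence bounds. A conditional Cauchy--Schwarz lemma and two exponential
supermartingales then reassemble the blocks, and the block length is tuned at the end.

\paragraph{Contributions and Organization}
\begin{itemize}
\item We prove the same theorem with none of these tools (Theorem~\ref{th:main}). The proof consists
of a binomial expansion of a single factor (Lemma~\ref{lem:factor}) and a one-step contraction that
follows from the triangle inequality (Lemma~\ref{lem:contraction}). Its only input from Markov chain
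theory is the classical geometric ergodicity theorem.
\item The resulting statement is stronger in several respects. The step sizes need not be monotone,
the matrices may grow faster, the decay rate is doubled, and the admissible step size is of order
$1/p$ instead of being exponentially small in $p^2$.
\end{itemize}
Section~\ref{sec:main} states the theorem and compares it with earlier work.
Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:lsa} returns to LSA.
Appendix~\ref{app:erg} recalls a proof of geometric ergodicity, so that every constant is explicit.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms. For $Q$ symmetric positive definite,
$\|x\|_Q=(x^\top Qx)^{1/2}$, and $\|B\|_Q$ is the induced matrix norm. Given $V:\Zs\to[1,\infty)$, a
measurable function $F$ with values in a finite-dimensional normed space, and a signed measure $\mu$,
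we set $\|F\|_V=\sup_z|F(z)|/V(z)$ and $\|\mu\|_V=|\mu|(V)$. Thus $|\mu(F)|\le\|\mu\|_V\|F\|_V$. A
Markov kernel acts on such functions by $PF(z)=\int F(z')P(z,dz')$.

\section{Main Results}\label{sec:main}

Let $P$ be the kernel of $(Z_k)_{k\ge0}$, and let $\E_z$ denote expectation when $Z_0=z$. We keep the
labels that \citet{source} give to their assumptions.

\begin{UEone}
$P$ is irreducible and aperiodic. There are a measurable function $V:\Zs\to[e,\infty)$ and constants
$c,\bb>0$, $\delta\in(0,1]$, $R_0\ge0$ such that, with $W=\log V$,
\[
PV(z)\le e^{-cW^\delta(z)}V(z)\quad\text{if }W(z)>R_0,
\qquad PV(z)\le\bb\quad\text{if }W(z)\le R_0 .
\]
For each $R\ge1$ there are an integer $m_R\ge1$, a number $\varepsilon_R\in(0,1]$ and a probability
measure $\nu$ such that $P^{m_R}(z,\cdot)\ge\varepsilon_R\nu$ whenever $W(z)\le R$.
\end{UEone}

In particular $PV\le e^{-c}V+\bb$. By the geometric ergodicity theorem
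\citep[Theorem~15.2.4]{douc}, $P$ has a unique invariant distribution $\pi$, with
$\pi(V)\le\bb/(1-e^{-c})$, and there is a finite $\tau\ge1$ such that
\begin{equation}\label{eq:erg}
\sum_{j\ge0}\ \sup_{z\in\Zs}\frac{\|P^j(z,\cdot)-\pi\|_V}{V(z)}\le\tau .
\end{equation}
Appendix~\ref{app:erg} proves these facts and gives a value for $\tau$.

\begin{Aone}
There is $C_A>0$ such that $|[\bar A(z)]_{i,j}|\le C_AW^\delta(z)$ for all $i,j$ and $z$.
\end{Aone}

\begin{Atwo}
All eigenvalues of $A=\pi(\bar A)$ have positive real part.
\end{Atwo}

\citet{source} require $\delta>1/2$, and in A1 they require $W^\beta$ in place of $W^\delta$, where
$\beta<\min\{2\delta-1,\delta/(1+\varepsilon)\}$ and $\varepsilon\in(0,1)$. Since $W\ge1$, their
assumptions imply the ones above with the same constants.

Under A2, let $Q$ be the symmetric positive definite solution of Lyapunov's equation
$A^\top Q+QA=\I$, and put
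\[
a=\frac1{2\|Q\|},\qquad \kappa=\Bigl(\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)}\Bigr)^{1/2}.
\]
Then $\kappa^{-1}\|B\|\le\|B\|_Q\le\kappa\|B\|$ for every matrix $B$. The other constants we need are
\begin{equation}\label{eq:constants}
\gamma=\frac{c}{\kappa\,d\,C_A},\qquad
D=1\vee\sup_{z\in\Zs}\frac{e^{cW^\delta(z)}PV(z)}{V(z)},\qquad
K=1\vee\frac{4D}{a\gamma}.
\end{equation}
By UE1, $D\le1\vee\bb e^{cR_0^\delta}<\infty$.

The admissible step size has to shrink with the order of the moment, as observed by
\citet[Example~1]{tight}. Here is a simple instance.

\begin{example}\label{ex:sharp}
Let $d=1$, let the $Z_k$ be independent and uniform on $\{-1,3\}$, and let $\bar A(z)=z$. The
assumptions hold with $V\equiv e$ and $A=1$. For $\alpha_k\equiv\alpha$ and $p\ge1$ we have
$\E_z|\Gamma_{1:n}|^p\ge\{(1+\alpha)^p/2\}^n$, which tends to infinity if $\alpha>1/p$.
\end{example}

\begin{theorem}\label{th:main}
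Assume UE1, A1 and A2. For $p\ge1$ define
\begin{equation}\label{eq:threshold}
q=2\bigl\lceil p\{1+\log(dK\tau)\}\bigr\rceil,\qquad
\alpha_{\infty,p}=\frac1{a\,q\,\tau K^2\pi(V)} .
\end{equation}
If $0<\alpha_k\le\alpha_{\infty,p}$ for all $k$, then for all $z\in\Zs$ and $0\le m<n$,
\begin{equation}\label{eq:main}
\E_z^{1/p}\bigl[\|\Gamma_{m+1:n}\|^p\bigr]
\le\kappa\exp\Bigl(-\frac a2\sum_{k=m+1}^n\alpha_k\Bigr)V^{1/(2p)}(z).
\end{equation}
\end{theorem}

Theorem~1 of \citet{source} is the bound \eqref{eq:main} for non-increasing step sizes, with $a/4$ in
place of $a/2$ and with a prefactor $C_{\mathsf{st},p}\ge\kappa$. Their explicit threshold is replaced
here by \eqref{eq:threshold}. Theirs is exponentially small in a block length that grows at least like
$p^2$. Ours has order $1/p$, which is optimal by Example~\ref{ex:sharp}. We do not compare the two
formulas for every value of the parameters.

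Before that work, \citet{priouret} had treated constant step sizes and symmetric non-negative matrices
under a similar drift condition. Afterwards, \citet{averaged} and \citet{samsonov} streamlined the
block argument by means of the matrix concentration method of \citet{products}, but for bounded
$\bar A$ and uniformly ergodic chains. \citet{borkar} and \citet{lauand} work under a super-Lyapunov
condition and allow nonlinear recursions. They bound moments up to order four by comparison with the
mean flow.

The closest antecedents of our proof are \citet{moustakides}, \citet{delyon} and \citet{spectral}. We
take from them the idea of expressing a moment of the product through a small perturbation of $P$. In
particular, the operator $T_\alpha$ below is a higher-order analogue of the second-moment operator
that \citet{spectral} use for bounded $\bar A$. Those papers fix the step size and analyse a
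spectrum. Spectral information on each $T_\alpha$ does not by itself control a product
$T_{\alpha_1}\cdots T_{\alpha_n}$, so we exhibit one norm in which all these operators contract. Three
further devices are borrowed. Linearizing moments by tensor powers goes back to \citet{bellman}; see
\citet{gerencser} for a recent use. Building a norm by summing along a semigroup is standard in
Lyapunov theory. Removing the dimension from the prefactor with a Schatten norm of order at least
$\log d$ is as in \citet{products} and \citet{averaged}.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Beyond \eqref{eq:erg}, assumptions UE1 and A1 enter only through the pointwise inequality
\eqref{eq:growth} below. It says that one step of the chain compensates for the size of one factor.

\begin{proposition}\label{prop:even}
Let $V:\Zs\to[1,\infty)$, and let $P$ have an invariant distribution $\pi$ with $\pi(V)<\infty$.
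Assume \eqref{eq:erg} and A2. Let $q\ge2$ be an even integer, and let $\gamma>0$ and $D\ge1$ satisfy
\begin{equation}\label{eq:growth}
g(z)\,PV(z)\le D\,V(z)\quad\text{for all }z,\qquad\text{where}\quad
g(z)=\bigl(1+\gamma\|\bar A(z)\|_Q/q\bigr)^q .
\end{equation}
Put $K=1\vee\{4D/(a\gamma)\}$. If $0<\alpha_k\le\{aq\tau K^2\pi(V)\}^{-1}$ for all $k$, then for all
$z\in\Zs$ and $0\le m<n$,
\begin{equation}\label{eq:even}
\E_z\bigl[\|\Gamma_{m+1:n}\|_Q^q\bigr]
\le dK\tau\,\exp\Bigl(-\frac{aq}2\sum_{k=m+1}^n\alpha_k\Bigr)V(z).
\end{equation}
\end{proposition}

Steps 1 to 3 prove the proposition, and Step 4 deduces the theorem. In Steps 1 and 2 we fix one
admissible step size $\alpha$ and set $t=aq\alpha/4$, so that
\begin{equation}\label{eq:small}
t\,\tau K^2\pi(V)\le1/4,\qquad\text{where }\tau\ge1,\ K\ge1,\ \pi(V)\ge1 .
\end{equation}

\paragraph{Step 1: Linearizing the $q$-th moment}
Let $\Hs$ be the finite-dimensional space of $q$-linear forms on $\R^{d\times d}$, with the norm
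\[
|h|=\sup\{|h(X_1,\dots,X_q)|:\ \|X_1\|_Q\le1,\dots,\|X_q\|_Q\le1\}.
\]
We also write $|\cdot|$ for the operator norm on $\Hs$. For a matrix $B$, let $B^{(i)}$ be the
operator on $\Hs$ that substitutes $BX_i$ for the argument $X_i$. It is linear in $B$, and
$|B^{(i)}|\le\|B\|_Q$. The operator
\begin{equation}\label{eq:M}
M_\alpha(z)=\prod_{i=1}^q\bigl\{\Id-\alpha\bar A(z)^{(i)}\bigr\}
\end{equation}
multiplies every argument on the left by $\I-\alpha\bar A(z)$.

\begin{lemma}\label{lem:factor}
We have $|M_\alpha(z)-\Id|\,PV(z)\le KtV(z)$ for all $z$, and $|\pi(M_\alpha)|\le1-3t$.
\end{lemma}

\begin{proof}
Let $r=q\alpha/\gamma$, so that $r\le Kt/D\le1$. In the expansion of \eqref{eq:M}, the terms of degree
$j$ in $\alpha$ have total norm at most $r^j\binom qj(\gamma\|\bar A(z)\|_Q/q)^j$. Summing over
$j\ge0$, $j\ge1$ and $j\ge2$ gives
\begin{equation}\label{eq:binomial}
|M_\alpha|\le g,\qquad |M_\alpha-\Id|\le rg,\qquad
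\Bigl|M_\alpha-\Id+\alpha\sum_{i=1}^q\bar A^{(i)}\Bigr|\le r^2g .
\end{equation}
The middle bound and \eqref{eq:growth} prove the first claim.

Since $PV\ge1$, \eqref{eq:growth} also gives $\pi(g)\le D\pi(V)$. Integrate the last bound in
\eqref{eq:binomial} against $\pi$, and note that
$\Id-\alpha\sum_iA^{(i)}=q^{-1}\sum_i(\I-q\alpha A)^{(i)}$. This yields
\[
|\pi(M_\alpha)|\le\|\I-q\alpha A\|_Q+r^2\pi(g).
\]
For $s\ge0$ and $\|x\|_Q=1$, Lyapunov's equation gives
$\|x-sAx\|_Q^2=1-s\|x\|^2+s^2\|Ax\|_Q^2$, and $\|x\|^2\ge2a$. Hence
$\|\I-sA\|_Q\le1-as+s^2\|A\|_Q^2/2$. The term $j=2$ of $g$ shows that
$g\ge\gamma^2\|\bar A\|_Q^2/4$, so $\gamma^2\|A\|_Q^2\le4\pi(g)$ by Jensen's inequality. Taking
$s=q\alpha=r\gamma$ and using \eqref{eq:small},
\[
|\pi(M_\alpha)|\le1-4t+3r^2\pi(g)\le1-4t+3K^2t^2\pi(V)\le1-3t.\qedhere
\]
\end{proof}

\paragraph{Step 2: A norm in which every step contracts}
For $F:\Zs\to\Hs$ with $\|F\|_V<\infty$, define
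\[
T_\alpha F(z)=M_\alpha(z)\,PF(z),\qquad
S(F)=\sum_{j\ge0}\|P^jF-\pi(F)\|_V,\qquad
N(F)=K\tau\,|\pi(F)|+S(F).
\]
The seminorm $S$ vanishes on constant functions, and $S(F)\le\tau\|F\|_V$ by \eqref{eq:erg}. The first
term of $N$ will decrease because of A2, and the second because the chain mixes.

\begin{lemma}\label{lem:contraction}
If $\|F\|_V<\infty$, then $\|T_\alpha F\|_V<\infty$ and $N(T_\alpha F)\le(1-2t)N(F)$.
\end{lemma}

\begin{proof}
Write $T_\alpha=P+\Delta$. We have $\|PF\|_V\le D\|F\|_V$ by \eqref{eq:growth}, and
$\|\Delta F\|_V\le Kt\|F\|_V$ by Lemma~\ref{lem:factor}. In particular $\|T_\alpha F\|_V<\infty$. Set
\[
\tilde F=F-\pi(F),\qquad u=|\pi(F)|,\qquad v=\|\tilde F\|_V .
\]
Then $\|F\|_V\le u+v$ and $S(F)=S(\tilde F)\le\tau v$.

We have $T_\alpha F=M_\alpha\pi(F)+P\tilde F+\Delta\tilde F$ and $\pi(P\tilde F)=0$. Therefore, by
Lemma~\ref{lem:factor},
\begin{equation}\label{eq:mean}
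|\pi(T_\alpha F)|\le(1-3t)u+Kt\,\pi(V)\,v .
\end{equation}
Applying $P$ deletes the term $j=0$ from the series $S(F)$, and that term equals $v$. Therefore
\begin{equation}\label{eq:fluctuation}
S(T_\alpha F)\le S(PF)+S(\Delta F)\le S(F)-v+K\tau t\,(u+v).
\end{equation}
Multiplying \eqref{eq:mean} by $K\tau$ and adding \eqref{eq:fluctuation}, we obtain
\[
N(T_\alpha F)\le(1-2t)K\tau u+S(F)-\bigl\{1-t\tau K^2\pi(V)-t\tau K\bigr\}v .
\]
By \eqref{eq:small}, the expression in braces is at least $1/2$, and $v/2\ge2t\tau v\ge2tS(F)$. The
right-hand side is thus at most $(1-2t)\{K\tau u+S(F)\}=(1-2t)N(F)$.
\end{proof}

\paragraph{Step 3: Iterating}
Let $X^*=Q^{-1}X^\top Q$ be the adjoint of $X$ for the inner product defined by $Q$, so that
$\|X^*\|_Q=\|X\|_Q$. Consider the form
\[
f(X_1,\dots,X_q)=\tr(X_1^*X_2\cdots X_{q-1}^*X_q).
\]
Since $|\tr Y|\le d\|Y\|_Q$, we have $|f|\le d$. The eigenvalues of $X^*X$ are non-negative and the
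largest is $\|X\|_Q^2$, so $f(X,\dots,X)\ge\|X\|_Q^q$. By the definition of $M_\alpha$,
\begin{equation}\label{eq:lift}
\|\Gamma_{m+1:n}\|_Q^q\le f(\Gamma_{m+1:n},\dots,\Gamma_{m+1:n})
=\bigl[M_{\alpha_{m+1}}(Z_{m+1})\cdots M_{\alpha_n}(Z_n)f\bigr](\I,\dots,\I).
\end{equation}
The form in square brackets is integrable. Indeed, by \eqref{eq:binomial} its norm is at most
$d\,g(Z_0)\cdots g(Z_n)V(Z_{n+1})$, which has expectation at most $dD^{n+1}V(z)$ by \eqref{eq:growth}.

Regard $f$ as a constant function on $\Zs$, and let $G=T_{\alpha_{m+1}}\cdots T_{\alpha_n}f$. By the
Markov property, the expectation of the form in square brackets is $P^{m+1}G(z)$. Hence
\[
\E_z\bigl[\|\Gamma_{m+1:n}\|_Q^q\bigr]\le|P^{m+1}G(z)|\le|\pi(G)|+S(G)V(z)\le N(G)V(z).
\]
The norm $N$ does not depend on the step size, and $N(f)=K\tau|f|\le dK\tau$. Applying
Lemma~\ref{lem:contraction} to each factor gives $N(G)\le dK\tau\prod_{k=m+1}^n(1-aq\alpha_k/2)$. This
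proves Proposition~\ref{prop:even}.\hfill$\square$

\paragraph{Step 4: Conclusion}
Take $\gamma,D,K$ from \eqref{eq:constants} and $q$ from \eqref{eq:threshold}. By A1,
$\gamma\|\bar A\|_Q\le\gamma\kappa dC_AW^\delta=cW^\delta$. Thus $g\le e^{cW^\delta}$, and
\eqref{eq:growth} holds by the definition of $D$. Proposition~\ref{prop:even} therefore applies. Since
$V\ge e$,
\[
dK\tau\,V\le V^{1+\log(dK\tau)}\le V^{q/(2p)} .
\]
Finally, $\E_z^{1/p}[\|\Gamma_{m+1:n}\|^p]\le\kappa\,\E_z^{1/q}[\|\Gamma_{m+1:n}\|_Q^q]$ because
$q\ge p$. Taking $q$-th roots in \eqref{eq:even} proves Theorem~\ref{th:main}.\hfill$\square$

\section{Application to Linear Stochastic Approximation}\label{sec:lsa}

Theorem~\ref{th:main} bounds the moments of the LSA error with no condition on the step sizes other
than their size.

\begin{corollary}
Assume UE1, A1 and A2. Let $p\ge1$, $z\in\Zs$ and $\theta_0\in\R^d$, and suppose that
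$\sigma=\sup_{j\ge1}\E_z^{1/(2p)}[\|\bar\varepsilon(Z_j)\|^{2p}]$ is finite. If
$0<\alpha_k\le\alpha_{\infty,2p}$ for all $k$, then for all $n\ge1$,
\[
\E_z^{1/p}\bigl[\|\theta_n-\theta^\star\|^p\bigr]\le\kappa V^{1/(4p)}(z)
\Bigl\{e^{-(a/2)\sum_{k=1}^n\alpha_k}\|\theta_0-\theta^\star\|+\frac{4\sigma}a\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $w_j=\exp\{-(a/2)\sum_{k=j+1}^n\alpha_k\}$. Apply the inequalities of Minkowski and
Cauchy--Schwarz to \eqref{eq:error}, and then Theorem~\ref{th:main} with exponent $2p$. The left-hand
side is at most
$\kappa V^{1/(4p)}(z)\{w_0\|\theta_0-\theta^\star\|+\sigma\sum_{j=1}^n\alpha_jw_j\}$. Since
$a\alpha_j\le1$ and $x\le2(1-e^{-x})$ on $[0,1]$, we have $\alpha_jw_j\le(4/a)(w_j-w_{j-1})$. The sum
is therefore at most $4/a$.
\end{proof}

For regular step sizes, \citet[Section~3]{source} obtain error bounds of order $\sqrt{\alpha_n}$ and
apply them to temporal difference learning. Those arguments need an $L^p$ bound on $\Gamma_{m+1:n}$,
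which \eqref{eq:main} supplies. We do not repeat them.

\paragraph{Conclusions}
Exponential stability follows from two properties: the ergodicity bound \eqref{eq:erg} and the one-step
inequality \eqref{eq:growth}. The second property asks for less than A1. Under UE1, suppose only that
$\|\bar A\|_Q\le CW^\beta$ for some $C$ and some $\beta\ge0$, however large. The function
$(1+CW^\beta)^qe^{-cW^\delta}$ is bounded, so \eqref{eq:growth} holds with $\gamma=1$ and a constant
$D$ that depends on $q$. Proposition~\ref{prop:even} then still gives exponential stability of every
moment, for sufficiently small step sizes.

\appendix

\section{An explicit ergodicity constant}\label{app:erg}

The following argument is that of \citet{hairer}. It is needed only to express $\tau$ through the
constants of UE1.

\begin{lemma}
Assume UE1, and set $\lambda=e^{-c}$, $\bb'=\bb/(1-\lambda)$ and $R=\log\{4\bb'/(1-\lambda)\}$. Then
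$P$ has a unique invariant distribution $\pi$, we have $\pi(V)\le\bb'$, and \eqref{eq:erg} holds with
\[
\tau=\frac{28\,m_R\,\bb'}{\varepsilon_R^2\,(1-\lambda)} .
\]
\end{lemma}

\begin{proof}
Iterating $PV\le\lambda V+\bb$ gives $P^jV\le\lambda^jV+\bb'$. Letting $j\to\infty$ shows that
$\bb'\ge e$, so $R\ge1$. Put
\[
\ell=m_R,\qquad \epsilon=\varepsilon_R,\qquad \zeta=\frac{\epsilon}{2\bb'},\qquad
U=1+\zeta V,\qquad \rho=1-\frac{\epsilon(1-\lambda)}4 .
\]
Fix $z,z'\in\Zs$, and let $s=V(z)+V(z')$ and $\omega=\|P^\ell(z,\cdot)-P^\ell(z',\cdot)\|_U$. Then
\[
\omega\le P^\ell U(z)+P^\ell U(z')\le2+\epsilon+\lambda\zeta s .
\]
If $s\le e^R$, both measures dominate $\epsilon\nu$, so this bound can be lowered by $2\epsilon$. If
$s>e^R$, then $\frac34(1-\lambda)\zeta s\ge\frac32\epsilon$. In both cases,
\[
\omega\le2-\frac\epsilon2+\frac{3+\lambda}4\,\zeta s\le\rho\,\{U(z)+U(z')\}.
\]
Let $\mu\neq0$ be a signed measure with $\mu(\Zs)=0$ and $\|\mu\|_U<\infty$. Then $\mu P^\ell$ is the
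integral of $P^\ell(z,\cdot)-P^\ell(z',\cdot)$ against $\mu^+(dz)\mu^-(dz')/\mu^+(\Zs)$. Hence
$\|\mu P^\ell\|_U\le\rho\|\mu\|_U$.

Thus $P^\ell$ is a strict contraction of the complete metric space of probability measures with finite
$U$-norm. Let $\pi$ be its unique fixed point. Since $\pi P$ is also a fixed point, $\pi P=\pi$, and
integrating $PV\le\lambda V+\bb$ gives $\pi(V)\le\bb'$. For $k\ge0$ and $0\le i<\ell$,
\[
\|P^{k\ell+i}(z,\cdot)-\pi\|_V\le\frac{\rho^k}\zeta\{P^iU(z)+\pi(U)\}
\le\rho^k\Bigl\{\frac{4\bb'}\epsilon+V(z)+2\bb'\Bigr\}\le\frac{7\bb'}\epsilon\,\rho^kV(z).
\]
Convergence from every starting point shows that $\pi$ is the only invariant distribution. Summing over
$k$ and $i$ gives the stated value of $\tau$.
\end{proof}

\end{document}
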